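# The exact lim inf exponent of the Proximal Point Algorithm for comonotone operators in dimension at least nine

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohlenbach proved that, for a ρ-comonotone operator with a zero and step sizes $\gamma_n\ge\gamma>2|\rho|$, the proximal point algorithm PPA produces a residual $\|u_n\|<\varepsilon$ within $O(\varepsilon^{-2})$ steps. We determine how far this exponent can be lowered, along a sequence $\varepsilon\to0$, for a fixed operator on $\mathbb R^d$ with $d\ge9$. We give an explicit number $\beta_d\in(\frac12,\frac34)$ such that, under the same assumptions, $\liminf n^\beta\|u_n\|=0$ for all $\beta<\beta_d$. For every $\beta>\beta_d$ and all step sizes bounded away from $0$ and $\infty$, we construct a maximally monotone operator on $\mathbb R^d$ with a zero and an orbit for which $n^\beta\|u_n\|\to\infty$. The same exponent governs the iteration of averaged mappings with a fixed point. For $d\le8$ we obtain bounds but not the exact exponent.

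**Keywords:** Comonotone operators, proximal point algorithm, averaged mappings, asymptotic regularity, lower bounds.

**Mathematics Subject Classification (2020):** 47H05, 47H09, 47J25

## 1 Introduction

Many problems in optimization amount to finding a zero of a set-valued operator $A\subseteq H\times H$ on a Hilbert space $H$. The Proximal Point Algorithm PPA ([8, 9]) approaches this task by iterating resolvents, and its progress is measured by the residuals $u_n$:

$$x_{n+1}:=J_{\gamma_nA}x_n=(I+\gamma_nA)^{-1}x_n,\qquad u_n:=\frac{x_n-x_{n+1}}{\gamma_n}\in Ax_{n+1}.$$

In [7], Kohlenbach uses results of Bauschke, Moursi and Wang [2] to analyze the PPA for ρ-comonotone operators with a zero, where $\gamma_n\ge\gamma>0$ and $-\gamma/2<\rho\le0$. His rates for the PPA rest on a modulus of lim inf ([7, Proposition 3.1]), which gives

$$N(\varepsilon):=\min\{n:\|u_n\|<\varepsilon\}=O(\varepsilon^{-2}).$$

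For monotone operators the corresponding estimate $\|u_n\|=O(n^{-1/2})$ is due to Brézis and Lions [3]. For comonotone operators and constant steps see also [5].

This estimate is known to be optimal in two senses. Gu and Yang [6] computed the exact worst case after $n$ constant steps for monotone operators. It is attained by a skew linear operator on $\mathbb R^2$ which depends on $n$. Davis and Yin [4] proved the rate $o(n^{-1/2})$ for each averaged mapping and gave, for each $\beta>\frac12$, a single orbit whose residuals stay above $cn^{-\beta}$ (see also [3, Remarque 4]). That orbit uses infinitely many orthogonal planes. Neither result tells how slow a single orbit can remain in finite dimension.

In this paper we answer this question in every dimension $d\ge9$. For $d\ge5$ put $m:=\lfloor(d-1)/2\rfloor$ and

$$G_d(\mu):=\begin{cases}\mu^{m-1},&d\text{ odd},\\ \max\{\mu^{m-1},\mu^m-2\},&d\text{ even},\end{cases}\qquad \beta_d:=\min_{1\le\mu\le2}\frac{2+\mu G_d(\mu)}{2+2G_d(\mu)}.\tag{1}$$

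For example, $\beta_9=\beta_{10}=0.7429\ldots$, while $\beta_d=\frac12+\frac{\log d}{d}+O(\frac1d)$ for large $d$. For $H=\mathbb R^d$ with $d\ge9$ we prove the following.

- If $\beta<\beta_d$, then $\liminf n^\beta\|u_n\|=0$ under the above assumptions of [7] (Theorem 3.5).
- If $\beta>\beta_d$ and $(\gamma_n)$ is also bounded, then $n^\beta\|u_n\|\to\infty$ for some orbit of some maximally monotone operator with a zero (Theorem 4.3).

So the supremum of $\liminf_{\varepsilon\to0}\log N(\varepsilon)/\log(1/\varepsilon)$ over all such orbits is exactly $1/\beta_d$. One has to use lim inf here: already in $\mathbb R^3$, no exponent larger than $\frac12$ is valid along the whole sequence (Corollary 4.5). For $d\le8$ our bounds do not match (Remark 4.6). We know of no earlier determination of this exponent in a finite dimension $d\ge2$.

The idea is as follows. A slow orbit has to rotate, and a rotation of frequency $\omega$ survives only about $\omega^{-2}$ steps. Hence ever slower rotations must take over from each other. Two rotations of different frequencies need nearly orthogonal planes, unless the later one has a very small amplitude. Formula (1) solves the resulting packing problem for planes. In the examples, a plane can be reused because another coordinate supplies a surplus of monotonicity. This coordinate is either a line or a rotating plane, which accounts for the two terms in $G_d$.

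The planar rotations are those of [4, 6]. Prescribing an orbit and then extending it to a maximally monotone operator is a standard device, used for instance in [6].

## 2 Preparatory results

Throughout, $H=\mathbb R^d$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ which does not depend on the running indices or scales.

**Definition 2.1** ([2]). *$A\subseteq H\times H$ is ρ-comonotone if $\langle x-y,u-v\rangle\ge\rho\|u-v\|^2$ for all $(x,u),(y,v)\in A$.*

In Sections 2 and 3 we assume that $\gamma_n\ge\gamma>0$, that $\rho\in(-\gamma/2,0]$ and that $A$ is ρ-comonotone with a zero. After a translation, $0\in zer\,A$. We let $(x_n)$ be any sequence with $u_n:=(x_n-x_{n+1})/\gamma_n\in Ax_{n+1}$. A range condition as in [7] is needed only for the existence of such a sequence. Put $\kappa:=1+2\rho/\gamma>0$. The following estimates are standard.

**Lemma 2.2.** *For all $n$,*

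1. $\|x_n\|^2-\|x_{n+1}\|^2=2\gamma_n\langle x_{n+1},u_n\rangle+\gamma_n^2\|u_n\|^2\ge\kappa\gamma_n^2\|u_n\|^2$,
2. $\|u_n\|^2-\|u_{n+1}\|^2\ge\kappa\|u_n-u_{n+1}\|^2$.

**Proof:** 1) Expand $x_n=x_{n+1}+\gamma_nu_n$ and use $\langle x_{n+1},u_n\rangle\ge\rho\|u_n\|^2$.

2) The left side equals $2\langle u_{n+1},u_n-u_{n+1}\rangle+\|u_n-u_{n+1}\|^2$. Comonotonicity at $x_{n+1}$ and $x_{n+2}$ gives $\gamma_{n+1}\langle u_{n+1},u_n-u_{n+1}\rangle\ge\rho\|u_n-u_{n+1}\|^2$. □

Let $F_d(\mu)$ be the quotient which is minimized in (1).

**Lemma 2.3.**

1. *$\beta-F_d(\mu)$ has the same sign as $(\beta-\mu/2)G_d(\mu)-(1-\beta)$.*
2. *The sequence $(\beta_d)$ is nonincreasing, $\beta_d>\frac12$, and $\beta_d=\frac34$ for $5\le d\le8$.*
3. *If $d=2m+1\ge9$, the only minimizer of $F_d$ is the root $\mu\in(1,2)$ of $\mu^m+m\mu=2(m-1)$. Moreover,*
$$\beta_d=\frac{m\mu}{2(m-1)}<\frac34\qquad\text{and}\qquad\beta_d\,\mu^{m-1}\ge1.$$
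4. *$\beta_d=\frac12+\frac{\log d}d+O(\frac1d)$.*

**Proof:** 1) Multiply by $1+G_d(\mu)$.

2) We have $F_d=\frac\mu2+\frac{1-\mu/2}{1+G_d}$, $G_d\le G_{d+1}$ and $F_d(1)=\frac34$. So it remains to show $F_8\ge\frac34$. This is clear for $\mu\ge\frac32$. For $\mu\le\frac32$ we have $G_8(\mu)=\mu^2$, and $F_8(\mu)-\frac34$ has the sign of $(\mu-1)^2(2\mu+1)$.

3) $F_d'$ has the sign of $\mu^m+m\mu-2(m-1)$, which is increasing, negative at $1$ and positive at $2$. At the root, $F_d$ equals the quotient of the derivatives of its numerator and denominator, which is the stated value. Bernoulli's inequality gives $\mu^m\ge1+m(\mu-1)=m-1-\mu^m$. Hence $(m-1)/2\le\mu^m\le m$ and $\beta_d\mu^{m-1}\ge m/4\ge1$.

4) The bounds on $\mu^m$ give $\mu=1+\frac{\log m}m+O(\frac1m)$. Now use 3) and 2). □

**Remark 2.4.** Both terms of $G_d$ matter for even $d$. On $[1,\frac32]$ we have $G_{10}=G_9$, so $\beta_{10}=\beta_9$. On the other hand, the root in 3) satisfies $\mu^{m-1}(\mu-1)\to\infty$, so $\beta_{2m+2}<\beta_{2m+1}$ for all large $m$.

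## 3 The lim inf rate of the PPA for comonotone operators

For the four lemmas of this section we fix $\beta\in(\frac12,\frac34)$, put $p:=1-\beta$ and assume

$$(*)\qquad\|u_n\|\gtrsim n^{-\beta}.$$

Let $s_n:=\sum_{i<n}\gamma_i$. For $s\in[s_n,s_{n+1})$ define

$$u(s):=u_n,\quad y(s):=x_{n+1},\quad x(s):=x_n-(s-s_n)u_n,\quad r(s):=\|u_n\|,\quad t(s):=\|x_n\|.$$

Then $x(\cdot)$ is Lipschitz with $x'=-u$. By Lemma 2.2, $r$ and $t$ are nonincreasing, $\|x(s)\|,\|y(s)\|\le t(s)$, and $s^{-\beta}\lesssim r(s)\lesssim t(s)\lesssim1$ for $s\ge1$. Since $\gamma_n\|u_n\|$ is bounded, we have $\gamma_n\lesssim s_n^\beta$. Hence $\|y(s)\|\ge t(2s)$ for large $s$.

A *test function at scale $N$* is a measurable function $\varphi$ with $|\varphi|\le2$ which vanishes outside $[N,4N]$. Put

$$X_N(\varphi):=\frac1N\int\varphi(s)y(s)\,ds,\qquad U_N(\varphi):=\frac1N\int\varphi(s)u(s)\,ds.$$

Clearly $\|X_N(\varphi)\|\lesssim t(N)$ and $\|U_N(\varphi)\|\lesssim r(N)$. We first show that $A$ is almost skew along the orbit.

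**Lemma 3.1.** *For test functions $\varphi,\psi$ at scales $N,N'\ge1$,*

$$\big|\langle U_N(\varphi),X_{N'}(\psi)\rangle+\langle X_N(\varphi),U_{N'}(\psi)\rangle\big|\lesssim\frac{t(N)^2}N+\frac{t(N')^2}{N'}.$$

**Proof:** By symmetry let $N\le N'$. Put

$$B(s,s'):=\langle u(s),y(s')\rangle+\langle y(s),u(s')\rangle,\qquad D(s):=\langle y(s),u(s)\rangle+2|\rho|\,r(s)^2.$$

Comonotonicity gives $D\ge0$ and $B(s,s')\le D(s)+D(s')$. Hence
$$|B(s,s')|\le2D(s)+2D(s')-B(s,s').$$
By Lemma 2.2(1), $\int_N^\infty D\lesssim t(N)^2$. Moreover $\|\int_N^{4N}u\|\le2t(N)$ and $\|\int_N^{4N}y\|\le3Nt(N)$, and likewise for $N'$. So the integral of $B$ over $[N,4N]\times[N',4N']$ is $O(N't(N)^2)$, and therefore so is that of $|B|$. Divide by $NN'$. □

Call $N=8^i$ *regular* if $r(8N)t(8N)\ge r(N)t(N)/\log N$. In this case neither $r$ nor $t$ drops by more than a factor $\log N$ on $[N,8N]$. If none of $8^i,\dots,8^{i+k-1}$ is regular, then $i^k\lesssim8^{2(i+k)}$, and so $k=o(i)$. Thus there are infinitely many regular scales, and the ratio of the logarithms of consecutive ones tends to $1$.

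The next lemma uses a dyadic decomposition to find a time $h$ in which the orbit turns.

**Lemma 3.2.** *Let $N$ be large and regular, $r:=r(N)$ and $t:=t(N)$. There are $h=h(N)\in[\sqrt N/\log^2N,\,N]$ and test functions $\varphi^0,\varphi^1,\varphi^2$ at scale $N$ with*

$$\|X_N(\varphi^0)\|\gtrsim\frac t{\log N},\qquad\|X_N(\varphi^1)\|,\|X_N(\varphi^2)\|\lesssim rh,\qquad\langle U_N(\varphi^1),X_N(\varphi^2)\rangle\gtrsim\frac{r^2h}{\log^4N}.$$

*In particular, $rh\lesssim t\log^4N$.*

**Proof:** On $[N,4N]$ we have $\|y\|\ge t/\log N$. So we can take for $\varphi^0$ the sign of a suitable coordinate of $y$ on this interval.

Similarly, there is a coordinate vector $e$ such that $f:=1_{[N,2N]}\operatorname{sgn}\langle u,e\rangle$ satisfies $\langle U_N(f),e\rangle\ge r/(d\log N)$. For $0<h\le2N$ put

$$f_h(s):=\frac1h\int_0^hf(s-\tau)\,d\tau,\qquad g(h):=\langle U_N(f_h),e\rangle.$$

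The function $u$ has $O(N)$ jumps in $(N,4N]$. By Lemma 2.2(2) and the Cauchy–Schwarz inequality, its variation there is $O(r\sqrt N)$. Thus $\int_N^{2N}\|u(s+\tau)-u(s)\|\,ds\lesssim\tau r\sqrt N$ for $0\le\tau\le2N$, and

$$|g(h)-\langle U_N(f),e\rangle|\lesssim rh/\sqrt N.$$

For $h_0:=\sqrt N/\log^2N$ this yields $g(h_0)\gtrsim r/\log N$. On the other hand, $U_N(f_h)=\frac1N\int f_h'x$ and $|f_h'|\le2/h$. So $|g(h)|\lesssim1/N=o(r/\log N)$ for $h\in[N,2N]$. By telescoping, some $h=2^ih_0\le N$ satisfies $g(h)-g(2h)\gtrsim r/\log^2N$. Define

$$\varphi^1:=f_h-f_{2h}=\tfrac12\big(f_h-f_h(\cdot-h)\big),\qquad\varphi^2:=h\,(\varphi^1)'.$$

These are test functions, and $\|U_N(\varphi^1)\|\gtrsim r/\log^2N$.

Let $\tilde X_N$ be defined like $X_N$ with $x$ in place of $y$. The primitive $\frac12\int_{s-h}^sf_h$ of $\varphi^1$ is bounded by $h$ and vanishes outside $[N,4N]$. Integration by parts therefore gives

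$$\|\tilde X_N(\varphi^1)\|\lesssim rh,\qquad\tilde X_N(\varphi^2)=hU_N(\varphi^1).$$

This proves the assertions on $\varphi^1,\varphi^2$ for $\tilde X_N$. Finally, summing over the steps which meet $[N,4N]$, we get for every test function $\varphi$

$$\|X_N(\varphi)-\tilde X_N(\varphi)\|\lesssim\frac1N\sum\gamma_n^2\|u_n\|\le\frac1{Nr(4N)}\sum\gamma_n^2\|u_n\|^2\lesssim N^{\beta-1}.$$

This is $o(rh/\log^4N)$, since $rh\gtrsim N^{1/2-\beta}/\log^2N$ and $\beta<\frac34$. □

We now pass to exponents. For large regular $N$ let

$$\pi(N):=\big(\log N,\ \log h(N),\ -\log(r(N)h(N)),\ -\log t(N)\big)=O(\log N).$$

Every sequence of subsets of $\mathbb R^4$ has a subsequence which converges in the sense of Painlevé and Kuratowski ([10, Theorem 4.18]). Apply this to the sets $\{\pi(N)/T:N\text{ large and regular}\}$ with $T\to\infty$. We obtain a subsequence of values $T$ and a closed set $\Sigma$ with two properties along this subsequence: every point of $\Sigma$ is the limit of a sequence $\pi(N_T)/T$, and every cluster point of such a sequence lies in $\Sigma$.

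We write points of $\Sigma$ as $\pi=(\ell,w,a,\sigma)$ and only use those with $\ell>0$. By the spacing of the regular scales, every $\ell>0$ occurs. Lemma 3.2, $(*)$ and the monotonicity of $t$ give, for all such points $\pi,\pi'$,

$$w\ge\ell/2,\qquad a+w\le\beta\ell,\qquad0\le\sigma\le a,\qquad\ell<\ell'\Rightarrow\sigma\le\sigma'.\tag{2}$$

Let $P(\pi):=\ell-a-w+2\sigma$, which is the exponent of $Nr/t^2$. Then

$$a\le(\beta-\tfrac12)\ell<p\ell,\qquad P(\pi)\ge p\ell+2\sigma.\tag{3}$$

**Lemma 3.3.** *Let $\pi_1,\dots,\pi_n\in\Sigma$ and $\lambda$ satisfy $w_1<\dots<w_n$ and $a_i<\lambda\le P(\pi_i)$ for all $i$.*

1. *Then $2n\le d$.*
2. *If $2n=d$, then every $\pi\in\Sigma$ with $\ell\ge\max_i\ell_i$ satisfies $\sigma\ge\lambda$ or $a+w-\sigma\le w_n$.*

**Proof:** Choose regular scales $N_i=N_i(T)$ with $\pi(N_i)/T\to\pi_i$, and let $r_i,t_i,h_i,\varphi_i^k$ be the corresponding data. Call a quantity *negligible* if it is $O(e^{-cT})$ for some $c>0$. The vectors

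$$\hat u_i^k:=\frac{U_{N_i}(\varphi_i^k)}{r_i},\qquad\hat x_i^k:=\frac{X_{N_i}(\varphi_i^k)}{r_ih_i}\qquad(k=1,2)$$

are bounded. For $i\le j$ and large $T$ we have $h_i\le h_j$. Dividing the estimate of Lemma 3.1 by $r_ir_jh_j$ thus gives

$$\Big|\langle\hat u_i^k,\hat x_j^l\rangle+\frac{h_i}{h_j}\langle\hat x_i^k,\hat u_j^l\rangle\Big|\lesssim\frac{t_i^2}{N_ir_i}\cdot\frac1{r_jh_j}+\frac{t_j^2}{N_jr_j}\cdot\frac1{r_ih_i}.$$

The right side is negligible, since $a_j<P(\pi_i)$ and $a_i<P(\pi_j)$. If $i<j$, then $h_i/h_j$ is negligible too. Up to negligible errors, the $2n\times2n$ matrix $(\langle\hat u_i^k,\hat x_j^l\rangle)$ is therefore block triangular with skew-symmetric $2\times2$ diagonal blocks. By Lemma 3.2, $\langle\hat u_i^1,\hat x_i^2\rangle\ge e^{-o(T)}$. So its determinant is at least $e^{-o(T)}$, which proves 1).

Now let $2n=d$. Since all the vectors are bounded, the square matrix with rows $\hat u_i^k$ has a determinant of modulus at least $e^{-o(T)}$. Hence its smallest singular value is at least $e^{-o(T)}$.

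Suppose that $\sigma<\lambda$ and $a+w-\sigma>w_n$. Let $N=N(T)$ represent $\pi$, with data $r,t,\varphi^0$, and put $z:=X_N(\varphi^0)/t$. Then $\|z\|\ge e^{-o(T)}$, while Lemma 3.1 gives

$$|\langle\hat u_i^k,z\rangle|\lesssim\frac{h_ir}t+\frac{t_i^2}{N_ir_it}+\frac t{Nr_i}.$$

The three terms have the exponents $w_i-(a+w-\sigma)$, $\sigma-P(\pi_i)$ and $a_i+w_i-\ell-\sigma\le\beta\ell_i-\ell$. All three are negative. So every $\langle\hat u_i^k,z\rangle$ is negligible, a contradiction. □

By (3), the points of $\Sigma$ with $\ell$ in a small neighborhood of a given positive number admit a common $\lambda$ with $a<\lambda\le P(\pi)$. By Lemma 3.3(1), $w$ therefore takes only finitely many values when $\ell$ ranges over a compact subset of $(0,\infty)$.

This allows us to list the successive records of $w$. Put $\ell_0:=1$. Given $\ell_j$, choose $\pi_j=(\ell_j,w_j,a_j,\sigma_j)\in\Sigma$ with $w_j$ maximal. Let $\ell_{j+1}$ be the least $\ell\ge\ell_j$ at which $\Sigma$ has a point with $w>w_j$. It exists by (2), the finiteness just shown and the closedness of $\Sigma$. The sequences $(\ell_j)$ and $(w_j)$ are strictly increasing, and $\ell_j\to\infty$.

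Letting $\ell\uparrow\ell_{j+1}$ we also obtain a point $\pi_j'=(\ell_{j+1},w_j',a_j',\sigma_j')\in\Sigma$ with $w_j'\le w_j$. By (2),

$$\ell_{j+1}\le2w_j\le2(\beta\ell_j-a_j).\tag{4}$$

From now on let $d\ge5$ and $m=\lfloor(d-1)/2\rfloor\ge2$. We recursively define numbers $\tau_j$ and possibly empty open intervals $I_j=(Q_j,P_j)$, starting with $\tau_0:=0$. Call $\lambda$ *$j$-full* if $\lambda>a_j$ and $\lambda$ lies in at least $m$ of the intervals $I_i$ with $i<j$. Let $\tau_{j+1}$ be the supremum of $\tau_j$ and all $j$-full numbers. Put

$$Q_j:=\max\{a_j,\tau_{j+1}\},\qquad P_j:=\begin{cases}p\ell_{j+1}+2\tau_{j+1},&\tau_{j+1}=\tau_j,\\ \min\{p\ell_{j+1}+2\tau_{j+1},\ \ell_{j+1}-w_j\},&\tau_{j+1}>\tau_j.\end{cases}$$

Since $w_j\le\beta\ell_j$, we always have $p\ell_{j+1}\le P_j\le p\ell_{j+1}+2\tau_{j+1}$.

**Lemma 3.4.** *No number lies in more than $m$ of the intervals $I_j$. For all $j$ we have $\tau_j\le\sigma_j$. If $d$ is odd, then $\tau_j=0$ for all $j$.*

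**Proof:** The first claim holds because $I_j$ contains no $j$-full number. Clearly $\tau_0\le\sigma_0$. We show by induction on $j$ that

$$\tau_{j+1}\le\sigma_{j+1}\qquad\text{and}\qquad P_j\le P(\pi_j').$$

If $\tau_{j+1}=\tau_j$, this follows from $\tau_j\le\sigma_j\le\min\{\sigma_j',\sigma_{j+1}\}$ and (3).

Otherwise $\tau_{j+1}$ is the supremum of the $j$-full numbers. Let $\lambda$ be one of them, lying in $I_{i_1},\dots,I_{i_m}$ with $i_1<\dots<i_m<j$. Put $\lambda^*:=P_{i_1}>\lambda$ and consider the $m+1$ points

$$\pi_{i_1}',\ \pi_{i_2},\ \dots,\ \pi_{i_m},\ \pi_j.$$

Their $w$-coordinates increase strictly. By (3) and the induction hypothesis, $a_{i_1}'<p\ell_{i_1+1}\le\lambda^*\le P(\pi_{i_1}')$. Each of the other points $\pi_i$ satisfies $a_i<\lambda<\lambda^*\le p\ell_i+2\tau_i\le P(\pi_i)$. So Lemma 3.3 applies with $\lambda^*$. Its first part forces $d=2m+2$, which also proves the claim for odd $d$.

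Apply its second part to $\pi_{j+1}$. Since $a_{j+1}+w_{j+1}-\sigma_{j+1}\ge w_{j+1}>w_j$, we get $\sigma_{j+1}>\lambda$. Taking the supremum over $\lambda$ gives $\sigma_{j+1}\ge\tau_{j+1}$.

For $\pi_j'$ we get in the same way that $\sigma_j'\ge\tau_{j+1}$ or $a_j'+w_j'-\sigma_j'\le w_j$. In the first case $P(\pi_j')\ge p\ell_{j+1}+2\tau_{j+1}$. In the second case $P(\pi_j')\ge\ell_{j+1}-w_j$. □

**Theorem 3.5.** *Let $\gamma_n\ge\gamma>0$ and $\rho\in(-\gamma/2,0]$. Let $A$ be a ρ-comonotone operator on $\mathbb R^d$, $d\ge5$, with a zero. Then every orbit of the PPA satisfies*

$$\liminf_{n\to\infty}n^\beta\|u_n\|=0\qquad\text{for all }\beta<\beta_d.$$

*For every $d\le8$ the conclusion holds for all $\beta<\frac34$.*

**Proof:** The last claim follows from the first by viewing $\mathbb R^d$ as a subspace of $\mathbb R^8$. Suppose that the first claim fails. Then $(*)$ holds for some $\beta\in(\frac12,\beta_d)$, and the above constructions apply.

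For $q\in[0,\beta-\frac12]$ put $M(q):=2(\beta-q)\in[1,\frac32]$. By Lemma 2.3(1) and compactness there is a $\theta>1$ such that, for all these $q$,

$$\theta qM(q)^{m-1}\le p,\tag{5}$$

$$\theta qM(q)^m\le p+2q\quad\text{if }d\text{ is even}.\tag{6}$$

Put $\mu_j:=\ell_{j+1}/\ell_j$, $q_j:=a_j/\ell_j$ and $\xi_j:=\tau_j/\ell_j$. By Lemma 3.4 and (2)–(4),

$$0\le\xi_j\le q_j\le\beta-\tfrac12,\qquad1<\mu_j\le2w_j/\ell_j\le M(q_j)\le M(\xi_j).$$

Since $P_j\to\infty$ and the number $1$ lies in at most $m$ intervals, there is a $J$ with $Q_j\ge1$ for all $j\ge J$. Also $P_j\le\ell_{j+1}$. Integrating the multiplicity bound of Lemma 3.4 against $d\lambda/\lambda$ over $(1,\ell_n)$ gives $\prod_{J\le j<n}P_j/Q_j\le\ell_n^m$. In other words,

$$\prod_{J\le j<n}C_j\le\ell_J^m,\qquad\text{where }C_j:=\frac{P_j}{Q_j\mu_j^m}.\tag{7}$$

We claim that, for $j\ge J$,

$$C_j\ge\theta\left(\frac{M(\xi_{j+1})}{M(\xi_j)}\right)^m.\tag{8}$$

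This makes the product in (7) at least $\theta^{n-J}2^{-m}$, which is the desired contradiction. To prove (8), write $\mu,q,\xi$ for $\mu_j,q_j,\xi_{j+1}$.

*Case 1: $\tau_{j+1}=\tau_j$.* Here $Q_j=a_j$ and $\xi_j=\mu\xi$, so $\xi\in[0,q/\mu]$. Inequality (8) reads

$$(p+2\xi)\left(\frac{M(\mu\xi)}{M(\xi)}\right)^m\ge\theta q\mu^{m-1}.$$

For $\xi=0$ this follows from (5) and $\mu\le M(q)$, which settles the case of odd $d$. For even $d$ it also holds at $\xi=q/\mu$, by (6) at the point $q/\mu$ and $M(q)\ge\mu$. As a function of $\xi$, the logarithm of the left side has the second derivative

$$-\frac4{(p+2\xi)^2}-\frac m{(\beta/\mu-\xi)^2}+\frac m{(\beta-\xi)^2}<0.$$

So the inequality holds on the whole interval.

*Case 2: $\tau_{j+1}>\tau_j$.* Here $d$ is even and $Q_j=\tau_{j+1}=\xi\ell_{j+1}$. If $P_j=p\ell_{j+1}+2\tau_{j+1}$, then $C_j=(p+2\xi)/(\xi\mu^m)$, and (8) follows from (6) and $\mu\le M(\xi_j)$.

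Otherwise $P_j=\ell_{j+1}-w_j\ge(1-z/2)\ell_{j+1}$, where $z:=M(\xi_j)/\mu\in[1,\frac32]$. On this interval $(1-z/2)z^m\ge(1-z/2)z^2\ge\frac12$. Hence

$$C_j\ge\frac{(1-z/2)z^m}{\xi M(\xi_j)^m}\ge\frac1{2\xi M(\xi_j)^m}.$$

By (5), $\theta\xi M(\xi)^m\le pM(\xi)\le2\beta(1-\beta)\le\frac12$. This gives (8). □

## 4 Maximally monotone operators with slow orbits

In this section $0<\gamma\le\gamma_n\le\Gamma$. We identify $\mathbb R^2$ with $\mathbb C$, equipped with the real inner product. Fix an integer $K\ge2$, which will be the number of planes, and numbers $\beta,\mu$ with

$$\tfrac12<\beta<1,\qquad1<\mu<2\beta,\qquad\beta\mu^{K-1}>1.\tag{9}$$

Put $p:=1-\beta$ and $q:=\beta-\mu/2>0$. Let $\varepsilon>0$ be so small that $1+\varepsilon<\mu$ and $\nu:=\beta\mu^{K-1}/(1+\varepsilon)>1$. Define

$$L_k:=\exp(\mu^k),\qquad E_k:=L_k^{1+\varepsilon},\qquad\omega_k:=L_k^{-1/2},\qquad R_k:=L_{k-1}^{-q}.$$

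Then $R_k\omega_k=L_{k-1}^{-\beta}=E_{k-K}^{-\nu}$.

Put $\gamma_n:=\gamma$ for $n<0$, and define times $s_n$, $n\in\mathbb Z$, by $s_0:=S$ and $s_{n+1}-s_n=\gamma_n$. The number $S$ will be chosen large, and no constant below depends on it. In particular, only large $k$ will matter, so we may assume $4E_{k-1}\le L_k$.

The $k$-th *mode*, $k\ge1$, is a damped rotation with frequency $\omega_k$ and initial radius $R_k$. It is *active* on the time interval $(E_{k-K},E_k]$. On this interval put

$$\chi_k(s):=\min\Big\{1,\frac s{E_{k-K}}-1\Big\},\qquad\lambda_k(s):=\chi_k(s)\Big(\frac\varepsilon s+\frac\beta{s+L_{k-1}}+\mathrm i\,\omega_k\Big),$$

and let $\lambda_k:=0$ elsewhere. Define $\zeta_n^k\in\mathbb C$ by

$$\zeta_n^k:=R_k\quad\text{for }s_n\le E_{k-K},\qquad\zeta_{n-1}^k=\big(1+\gamma_{n-1}\lambda_k(s_n)\big)\zeta_n^k.$$

**Lemma 4.1.** *The sequence $|\zeta_n^k|$ is nonincreasing in $n$. For large $k$ and $n\ge0$:*

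1. *$\omega_k|\zeta_n^k|\lesssim s_n^{-\beta}$ if $s_n\le E_k$.*
2. *$|\zeta_n^k|\gtrsim R_ks_n^{-\varepsilon}(1+s_n/L_{k-1})^{-\beta}$ if $s_n\le L_k$.*
3. *$|\zeta_n^k|\le\exp(-cL_k^\varepsilon)$ if $s_n\ge E_k/2$, for a constant $c>0$.*

**Proof:** The monotonicity follows from $\operatorname{Re}\lambda_k\ge0$. Let $s_n\le E_k$ and put $\Lambda_n:=\sum_{i\le n}\gamma_{i-1}\operatorname{Re}\lambda_k(s_i)$. Since $\chi_k=1$ on $[L_{k-1},E_k]$, comparison with integrals gives

$$-O(1)\le\Lambda_n-\beta\log(1+s_n/L_{k-1})\le\varepsilon\log s_n+O(1).$$

While the mode is active, the difference between $\log|1+\gamma_{i-1}\lambda_k(s_i)|$ and $\gamma_{i-1}\operatorname{Re}\lambda_k(s_i)$ lies between $-O(s_i^{-2})$ and $O(\omega_k^2)$. Summation yields 1) and, since $L_k\omega_k^2=1$, also 2).

For 3), note that there are $\gtrsim E_k$ indices $i$ with $s_i\in[E_k/4,E_k/2]$. For each of them $|1+\gamma_{i-1}\lambda_k(s_i)|^2\ge1+\gamma^2\omega_k^2$. □

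We distribute the modes cyclically among the planes. For $b\in\{1,\dots,K\}$ put

$$z_n^b:=\sum_{k\equiv b\ (\mathrm{mod}\ K)}\zeta_n^k,\qquad v_n^b:=\sum_{k\equiv b\ (\mathrm{mod}\ K)}\lambda_k(s_n)\zeta_n^k.$$

At each time $s_n\ge S$, exactly one mode of each plane is active. We have $z_{n-1}^b-z_n^b=\gamma_{n-1}v_n^b$. Since $\sum R_k<\infty$, the sequence $(z_n^b)_n$ converges and $v_n^b\to0$.

The failure of monotonicity in a single plane is controlled by

$$V_k:=R_{k+K-1}+E_{k-1}^{1-\nu},\qquad\Theta_k:=V_k^2+R_{k+K}E_k^{\,p}.$$

**Proposition 4.2.** *There are $c,C>0$ with the following property for all large $S$. Let $0\le i<j$, $s:=s_i\in(E_{k-1},E_k]$ and $\delta:=1-s_i/s_j$. Let $l\in\{k,\dots,k+K-1\}$ be the mode of the plane $b$ which is active at time $s$. Then*

$$\langle z_i^b-z_j^b,\,v_i^b-v_j^b\rangle\ge\frac{\delta^2}s\big(c|\zeta_i^l|^2-C\Theta_k\big).$$

**Proof:** We drop the superscripts $b$ and $l$. Write $V:=V_k$ and $\alpha_n:=\operatorname{Re}\lambda_l(s_n)$, and let $\Pi$ be the inner product in question. Note that $s_j-s\le2\delta s$ if $\delta\le\frac12$. Every mode $l'$ with $s\le2E_{l'-K}$ has $l'\ge k+K-1$ and hence satisfies

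$$R_{l'}\le V,\qquad R_{l'}(1/s+\omega_{l'})\le2V/s.\tag{10}$$

*Case 1: $s_j\le E_l$ and $\chi_l(s)=1$.* Here $z_i-z_j=\zeta_i-\zeta_j$. The numbers $\lambda_l(s_i)$ and $\lambda_l(s_j)$ have the same imaginary part, which contributes nothing to $\Pi$. The Cauchy–Schwarz inequality and $\alpha_j\le\alpha_i$ give

$$\Pi\ge(|\zeta_i|-|\zeta_j|)(\alpha_i|\zeta_i|-\alpha_j|\zeta_j|)\ge\frac\varepsilon s(|\zeta_i|-|\zeta_j|)^2.$$

Moreover $|\zeta_i|/|\zeta_j|\ge\prod_{i<n\le j}(1+\varepsilon\gamma_{n-1}/s_n)\ge1+\varepsilon\delta$. So $\Pi\gtrsim\delta^2|\zeta_i|^2/s$.

*Case 2: $s_j\le E_l$ and $\chi_l(s)<1$.* Now (10) applies to $l$. It gives $|\zeta_n|\le V$ and $|v_n|\lesssim V/s$ for $i\le n\le j$. Hence $|\zeta_i-\zeta_j|\lesssim\delta V$, by the first bound if $\delta>\frac12$ and by summing the second otherwise. Also $|\lambda_l(s_i)-\lambda_l(s_j)|\lesssim\delta(1/s+\omega_l)$. Since

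$$v_i-v_j=\lambda_l(s_i)(\zeta_i-\zeta_j)+\big(\lambda_l(s_i)-\lambda_l(s_j)\big)\zeta_j$$

and $\alpha_i\ge0$, we obtain $\Pi\ge-C\delta^2V^2/s$. This suffices because $|\zeta_i|\le V$.

*Case 3: $s_j>E_l$.* Write $z_i-z_j=\zeta_i-\zeta_j+\eta$, where $\eta:=\sum_{E_l<s_n\le s_j}\gamma_{n-1}v_n$. At each time $s_n$ in this sum, the active mode $l'$ has $E_{l'-K}\ge s$. So it satisfies (10), and $\chi_{l'}(s_n)\le\min\{1,s_j/s-1\}\le2\delta$. Hence $|v_n|\lesssim\delta V/s$ at these times, in particular for $n=j$. Furthermore,

$$|\eta|\le2\sum_{l'\ge k+K}R_{l'}\lesssim R_{k+K}\le V.$$

As in Case 2, these two bounds imply $|\eta|\lesssim\delta V$.

Suppose first that $s\ge E_l/2$, so that $l=k$. We have $\delta\gtrsim1/s$, and both $s$ and $1/V$ are bounded by fixed powers of $L_k$. So Lemma 4.1(3) gives $|\zeta_i|,|\zeta_j|,|v_i|\lesssim\delta V/s$. Thus $|\Pi|\lesssim\delta^2V^2/s$ and $|\zeta_i|\lesssim V$, which suffices.

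Now let $s<E_l/2$, so that $\delta>\frac12$. By Lemma 4.1, $|\zeta_j|\lesssim R_{k+K}$ and $|v_i|\lesssim s^{-\beta}+|\zeta_i|/s$. Therefore

$$\begin{aligned}\Pi&=\langle\zeta_i,v_i\rangle+\langle\eta-\zeta_j,v_i\rangle-\langle z_i-z_j,v_j\rangle\\&\ge\alpha_i|\zeta_i|^2-CR_{k+K}s^{-\beta}-C(|\zeta_i|+V)V/s.\end{aligned}$$

Either $\chi_l(s)=1$ or $|\zeta_i|\le V$. In both cases $\alpha_i|\zeta_i|^2\ge\varepsilon(|\zeta_i|^2-V^2)/s$. Also $s^{-\beta}\le E_k^p/s$. The claim follows from $C|\zeta_i|V\le\frac\varepsilon2|\zeta_i|^2+\frac{C^2}{2\varepsilon}V^2$. □

From the definitions, $\Theta_k\lesssim L_k^{-\vartheta+O(\varepsilon)}$, where

$$\vartheta:=\min\Big\{2q\mu^{K-2},\ \frac{2(\beta\mu^{K-1}-1)}\mu,\ q\mu^{K-1}-p\Big\}.\tag{11}$$

Neither $\vartheta$ nor the constant in $O(\varepsilon)$ depends on $\varepsilon$.

**Theorem 4.3.** *Let $d\ge9$, $\beta^*>\beta_d$ and $0<\gamma\le\gamma_n\le\Gamma$. There are a maximally monotone operator $A$ on $\mathbb R^d$ with a zero and a point $x_0$ such that the PPA with steps $(\gamma_n)$ satisfies*

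$$n^{\beta^*}\|u_n\|\to\infty.$$

*The same holds for $d\in\{5,6\}$ if $\beta^*>2^{-1/3}$, and for $d\in\{7,8\}$ if $\beta^*>2^{-2/5}$.*

**Proof:** Let first $d\ge9$. Choose $\beta$ with $\beta_d<\beta<\min\{\beta^*,\frac34\}$, and let $\mu$ be a minimizer in (1). By Lemma 2.3, $\mu>1$ and $qG_d(\mu)>p$. In particular $\mu<2\beta$. We distinguish two cases according to the term which gives $G_d(\mu)$.

*(a) $G_d(\mu)=\mu^{m-1}$: $m$ planes and a line.* Take $K:=m$. Since $F_{2m+1}\ge F_d$ with equality at $\mu$, this $\mu$ also minimizes $F_{2m+1}$. So (9) holds by Lemma 2.3(3), and $\vartheta>0$. Add the real coordinate

$$v_n^0:=s_n^{-1-\varepsilon},\qquad z_n^0:=\sum_{i>n}\gamma_{i-1}v_i^0\qquad(n\ge0).$$

In the notation of Proposition 4.2 we have $v_i^0-v_j^0\ge\delta s^{-1-\varepsilon}$. Comparison with an integral gives $z_i^0-z_j^0\gtrsim\delta s^{-\varepsilon}$. Hence

$$(z_i^0-z_j^0)(v_i^0-v_j^0)\gtrsim\frac{\delta^2}sE_k^{-2\varepsilon}.$$

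For small $\varepsilon$ we have $\Theta_k=o(E_k^{-2\varepsilon})$ by (11). So for large $S$ the line outweighs the negative terms of all $m$ planes.

*(b) $G_d(\mu)=\mu^m-2>\mu^{m-1}$: $m+1$ planes.* Here $d=2m+2$, and we take $K:=m+1$. We have $q\mu^m-p>2q$. As $q<\frac14<p$, this implies $\mu^m>3$, and so

$$\beta\mu^m-1>\tfrac12>\mu q.$$

Thus (9) holds and $\vartheta>2q$. At any time $s_i\in(E_{k-1},E_k]$ the mode $k+1$ is active, and Lemma 4.1(2) gives $|\zeta_i^{k+1}|\gtrsim L_k^{-q-3\varepsilon}$. For small $\varepsilon$ we have $\Theta_k=o(L_k^{-2q-6\varepsilon})$. So for large $S$ the positive term of this mode in Proposition 4.2 outweighs the negative terms of all $m+1$ planes.

In both cases we also require $\beta+\varepsilon<\beta^*$. Let $z_n,v_n\in\mathbb R^d$ be the vectors formed by these coordinates, with a zero coordinate added if necessary. We have shown that the set $\{(z_n,v_n):n\ge0\}$ is monotone. Every monotone operator has a maximally monotone extension ([1, Theorem 20.21]), and we let $A$ be one. Its graph is closed, so $\lim z_n\in zer\,A$.

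Since $z_n=z_{n+1}+\gamma_nv_{n+1}$, the PPA started at $z_0$ has $x_n=z_n$ and $u_n=v_{n+1}$. For $s_n\in[L_{k-1},L_k]$, Lemma 4.1(2) yields

$$\|v_n\|\ge\omega_k|\zeta_n^k|\gtrsim s_n^{-\beta-\varepsilon}.\tag{12}$$

These intervals cover all large times, and $s_n\le S+\Gamma n$. Hence $n^{\beta^*}\|u_n\|\to\infty$.

Finally let $5\le d\le8$, so that $m\in\{2,3\}$. Take $K:=m$, $\mu:=2^{1/(2m-1)}$ and $\beta$ with $\mu^{1-m}<\beta<\min\{\beta^*,1\}$. Then (9) holds, and

$$q\mu^{m-1}>1-\mu^m/2=1-\mu^{1-m}>p.$$

So $\vartheta>0$, and construction (a) applies. □

**Corollary 4.4.** *Let $d\ge9$ and let $T:\mathbb R^d\to\mathbb R^d$ be averaged with a fixed point. Then $\liminf n^\beta\|T^nx-T^{n+1}x\|=0$ for all $x$ and all $\beta<\beta_d$. For each $\beta>\beta_d$ this fails for some firmly nonexpansive $T$ with a fixed point.*

**Proof:** We may assume that $T$ is $\alpha$-averaged with $\alpha\in[\frac12,1)$. By [2], $T=J_A$ for the operator $A:=T^{-1}-I$, which is ρ-comonotone with $\rho=\frac1{2\alpha}-1\in(-\frac12,0]$. Apply Theorems 3.5 and 4.3 with $\gamma_n=1$. □

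**Corollary 4.5.** *Let $\beta^*>\frac12$ and $0<\gamma\le\gamma_n\le\Gamma$. There is a maximally monotone operator on $\mathbb R^3$ with a zero such that $\limsup n^{\beta^*}\|u_n\|=\infty$ for some orbit of the PPA.*

**Proof:** Choose $m\ge4$ with $\beta_{2m+1}<\beta^*$ and carry out construction (a), but keep only the line and one plane. The resulting set is still monotone, since Proposition 4.2 treats each plane separately. Estimate (12) remains valid for the infinitely many modes of that plane. □

**Remark 4.6.** We have not determined the exponent for $2\le d\le8$. By Theorem 3.5 it is at least $\frac34$ in these dimensions. By Theorem 4.3 it is at most $2^{-1/3}=0.793\ldots$ for $d\in\{5,6\}$ and at most $2^{-2/5}=0.757\ldots$ for $d\in\{7,8\}$. For $d\ge9$ we make no claim about the endpoint $\beta=\beta_d$.
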